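# On weighted likelihood smoothing in regular one-parameter models: necessary and sufficient conditions for asymptotic normality under all admissible weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted maximum likelihood estimate of a regression function at a point is studied in regular one-parameter models with a common support. The likelihood is maximized over a compact interval, and the weights are nonnegative and depend only on the regressors. The estimate is shown to be asymptotically normal, with the Fisher variance, for all local weights satisfying a Lindeberg-type condition if and only if the model has two properties. One concerns the second moment of the score, and the other a $2\times2$ determinant of expected scores. In location models the first property alone is necessary and sufficient. A finite sample inequality is also obtained for arbitrary nonnegative weights. No second derivative of the log-likelihood and no envelope function is required.

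*Keywords:* Asymptotic normality; Consistency; Fisher information; Kullback–Leibler projection; Local likelihood; Weighted maximum likelihood

## 1. Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent, and suppose that $Y_i$ has conditional density $f\{y\mid\theta(X_i)\}$, where the family $f$ is known and the real function $\theta$ is to be estimated. Following Tibshirani and Hastie (1987) and Staniswalis (1989), one may estimate $\theta(x)$ by maximizing a likelihood that gives most weight to observations near $x$. Chaudhuri and Dewanji (1995) treated this estimate for general local weights. Their Theorem 3.1 asserts that the likelihood equation has a consistent root. Their Theorem 3.2 gives a normal limit for one of two random terms into which the error is split. They assume three derivatives of $\log f$, envelopes for the second and third, and a moment of order greater than two for the score.

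The theory has since been extended in several directions. Fan et al. (1995), Aerts and Claeskens (1997) and Fan et al. (1998) developed local polynomial versions for smooth likelihoods. Hu (1997) and Wang et al. (2004) studied relevance weighted likelihoods. Belomestny and Spokoiny (2007) obtained finite sample bounds for arbitrary weights in exponential families, and Spokoiny (2012) gave a general finite sample theory under exponential moment conditions. Athey et al. (2019) proved asymptotic normality for forest weights, assuming a convex criterion and a twice differentiable expected score. Bücher et al. (2025) proved consistency of M-estimates in triangular arrays under uniform integrability of local envelopes. All of these give sufficient conditions. We know of no earlier result that identifies the models in which the normal limit holds for the whole class of weights.

This note identifies them among the regular one-parameter families with a common support, the likelihood being maximized over a compact interval. Theorem 3.1 is a finite sample inequality that yields consistency of the global maximizer. Theorem 3.2, the main result, gives two conditions on the model that are together necessary and sufficient for asymptotic normality with the Fisher variance under all admissible weights. The limit concerns the estimate itself, the centering is nonrandom given the regressors, and no undersmoothing is needed. Theorem 3.3 shows that the conditions remain necessary for a single regression function and an i.i.d. design, under mild assumptions on both.

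In Section 3.2 we show that the two conditions follow from a locally uniform version of the hypotheses of Chaudhuri and Dewanji, and that their consistency theorem fails if its hypotheses are only read pointwise. Vector parameters, negative weights and weights that depend on the responses are not considered.

## 2. Estimation based on weighted likelihood

Fix $x$ and put $\theta_0=\theta(x)$. The parameter ranges over an open interval $J$, and $K\subset J$ is a compact interval with $\theta_0$ in its interior. Write $g=\log f$, and let $P_t$ and $E_t$ refer to the density $f(\cdot\mid t)$ with respect to a $\sigma$-finite measure $\nu$.

Given the regressors, only the weights $w_i=W_{n,i}(x)$ and the values $s_i=\theta(X_i)$ matter. We therefore define a *scheme* to be a finite list of pairs $(w_i,s_i)$ with $w_i\ge0$, $\sum w_i=1$ and $s_i\in J$. The responses $Y_i\sim P_{s_i}$ are independent. The estimate $\hat\theta$ is the maximizer over $K$ of

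$$L(t)=\sum_i w_i\,g(Y_i\mid t),$$

the smallest one being taken in case of ties. If $g$ is differentiable in $t$ and $\hat\theta$ is interior to $K$, then $\hat\theta$ is a root of the weighted likelihood equation.

For a sequence of schemes indexed by $n$, put

$$a_n^2=\sum_i w_i^2,\qquad \Delta_n=\max_{i:\,w_i>0}|s_i-\theta_0|.$$

The sequence is *local* if $a_n\to0$ and $\Delta_n\to0$. It is *admissible* if also $\max_i w_i/a_n\to0$. These correspond to the conditions on the weights in Theorems 3.1 and 3.2 of Chaudhuri and Dewanji. The number of pairs in the $n$th scheme is unrestricted, and zero weights may be discarded. We return to random regressors in Theorem 3.3.

## 3. Asymptotic analysis

Put $r_t=f(\cdot\mid t)^{1/2}$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The model is called *regular* if the following hold.

**(R1)** $f(y\mid t)>0$ for all $y$ and $t$, and $g(y\mid t)-g(y\mid u)=\int_u^t\psi_v(y)\,dv$ for a jointly measurable function $\psi$. For each $t$, $\psi_t(y)$ is the derivative of $g(y\mid\cdot)$ at $t$ for almost every $y$.

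**(R2)** The map $t\mapsto\psi_tr_t$ is continuous from $J$ into $L^2(\nu)$, and $I(t)=\|\psi_tr_t\|^2>0$.

**(R3)** $P_s\ne P_t$ for distinct $s,t\in K$.

Apart from positivity of $f$, these are essentially the conditions for a regular experiment in Ibragimov and Has'minskii (1981). If $g$ is continuously differentiable in $t$ and $I$ is finite, positive and continuous, then (R1) holds and (R2) follows from Scheffé's lemma. Condition (R3) then holds when $K$ is short enough. We write

$$I_0=I(\theta_0),\quad I^*=\max_K I,\quad \sigma_n^2=a_n^2/I_0,$$

$$h^2(s,t)=\|r_s-r_t\|^2,\quad D(s,t)=E_s\{g(Y\mid s)-g(Y\mid t)\}.$$

Three elementary facts will be used repeatedly.

**(P1)** Since $r_t-r_u=\frac12\int_u^t\psi_vr_v\,dv$, the map $t\mapsto r_t$ is continuously differentiable in $L^2(\nu)$. Hence $P_t$ is continuous in total variation, and differentiation of $\|r_t\|^2=1$ gives $E_t\psi_t=0$. Also, $h^2(s,t)/(s-t)^2$ extends continuously to the diagonal with value $I(t)/4$. By (R3) and compactness, there is a $\kappa>0$ such that $h^2(s,t)\ge\kappa(s-t)^2$ on $K\times K$.

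**(P2)** By (R1) and (R2), every sequence $t_k\to t$ has a subsequence along which $\psi_{t_k}\to\psi_t$ almost everywhere. Thus $t\mapsto\psi_t$ is continuous in $P_s$-probability for each $s$. As $s,t\to\theta_0$, the law of $\psi_t$ under $P_s$ converges weakly to that of $\psi_{\theta_0}$ under $P_{\theta_0}$.

**(P3)** Let $Z(v)$ be a jointly measurable process on an interval containing $t$, with $EZ(v)^2\le b^2$. For $\varepsilon>0$,

$$S:=\sup_u\frac{\left|\int_t^uZ(v)\,dv\right|}{\max(|u-t|,\varepsilon)^2}\le\int\frac{|Z(v)|}{\max(|v-t|,\varepsilon)^2}\,dv .$$

Minkowski's inequality therefore gives $ES^2\le16b^2/\varepsilon^2$.

Controlling a one-parameter likelihood by integrating the derivative of the root density is a classical device (Hájek, 1972; Ibragimov and Has'minskii, 1981). So is the inequality $\log z\le2(z^{1/2}-1)$ used in the next proof (see van de Geer, 2000).

### 3.1. Main results on the estimate

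**Theorem 3.1.** *Suppose that the model is regular. For every scheme, every $t\in K$ and every $\varepsilon>0$,*

$$\Pr(|\hat\theta-t|\ge\varepsilon)\le\frac1{\varepsilon^2}\left\{\frac8\kappa\sum_iw_iD(s_i,t)+\frac{256\,I^*}{\kappa^2}\sum_iw_i^2\right\}.\tag{3.1}$$

*In particular, $\hat\theta_n\to\theta_0$ in probability whenever $a_n\to0$ and $\sum_iw_iD(s_i,\theta_0)\to0$.*

**Proof.** We may assume that $\bar D=\sum w_iD(s_i,t)$ is finite. Put $\Lambda_i(u)=r_u(Y_i)/r_{s_i}(Y_i)$, so that $2E\Lambda_i(u)=2-h^2(s_i,u)$. Define

$$\bar H=\sum_i w_ih^2(s_i,t),\qquad \Gamma_0=2\sum_iw_i\{\Lambda_i(t)-1-\log\Lambda_i(t)\}.$$

Then $\Gamma_0\ge0$ and $E\Gamma_0=\bar D-\bar H$, so that $\bar H\le\bar D$. Since $\log z\le z-1$, we have for $u\in K$

$$L(u)-L(t)\le2\sum_iw_i\{\Lambda_i(u)-\Lambda_i(t)\}+\Gamma_0=\bar H-\sum_iw_ih^2(s_i,u)+\int_t^uZ(v)\,dv+\Gamma_0,$$

where

$$Z(v)=\sum_iw_i\left[\psi_v(Y_i)\Lambda_i(v)-E\{\psi_v(Y_i)\Lambda_i(v)\}\right].$$

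Whatever $s_i$ may be, $E\{\psi_v(Y_i)\Lambda_i(v)\}^2=I(v)$. Hence $EZ(v)^2\le I^*\sum w_i^2$ on $K$. Using $h^2(s_i,u)\ge h^2(t,u)/2-h^2(s_i,t)$, we obtain

$$L(u)-L(t)\le-\frac\kappa2(u-t)^2+\int_t^uZ(v)\,dv+\Gamma,\tag{3.2}$$

where $\Gamma=\Gamma_0+2\bar H\ge0$ and $E\Gamma\le2\bar D$.

The left side of (3.2) is nonnegative at $u=\hat\theta$. So $|\hat\theta-t|\ge\varepsilon$ forces either $\Gamma\ge\kappa\varepsilon^2/4$ or $S\ge\kappa/4$, with $S$ as in (P3). Markov's inequality applied to $\Gamma$ and $S^2$ gives (3.1). □

The consistency statement does not require the weights to vanish outside a neighborhood of $x$, nor $\theta$ to be continuous.

We turn to the limit law. Let $m(s,u)=E_s\psi_u$ be the expected score at $u$ when the true value is $s$. Consider the following conditions.

**(A)** $E_s\psi_u^2\to I_0$ as $s,u\to\theta_0$.

**(B)** As $s,u,u',s'\to\theta_0$ subject to $s\le u<u'\le s'$,

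$$\frac{m(s,u)\,m(s',u')-m(s,u')\,m(s',u)}{(s'-s)(u'-u)}\to I_0^2 .$$

Condition (A) ensures that the expectations in (B) exist near $\theta_0$.

**Theorem 3.2.** *For a regular model, the following are equivalent.*

(i) *Conditions (A) and (B) hold.*

(ii) *For every admissible sequence of schemes there are constants $c_n$ such that $(\hat\theta_n-c_n)/\sigma_n$ converges weakly to the standard normal law.*

*Suppose that (i) holds. Then, for every local sequence and all large $n$, the function $t\mapsto\sum w_iD(s_i,t)$ has a unique minimizer $t_n$ on $K$, and*

$$\hat\theta_n-t_n=I_0^{-1}\sum_iw_i\psi_{s_i}(Y_i)+o_P(\sigma_n),\tag{3.3}$$

$$t_n-\theta_0=\frac{1+o(1)}{I_0}\sum_iw_im(s_i,\theta_0)=\sum_iw_i(s_i-\theta_0)+o\Big(\sum_iw_i|s_i-\theta_0|\Big).\tag{3.4}$$

*In (ii) one may take $c_n=t_n$.*

Centering at a Kullback–Leibler projection is familiar from the theory of misspecified likelihoods (Huber, 1967). Note that no relation between $\Delta_n$ and $a_n$ is imposed.

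**Proof.** There are five parts. In (a), (b) and (e), each $o(1)$ is uniform when the parameter values involved range over an interval shrinking to $\theta_0$.

**(a) Consequences of (A).** Let $s,u\to\theta_0$. Then $\|\psi_ur_s\|^2\to I_0$, and by (P2), $\psi_ur_s\to\psi_{\theta_0}r_{\theta_0}$ almost everywhere along subsequences. So the convergence also holds in $L^2(\nu)$. It follows that

$$E_s(\psi_u-\psi_s)^2\to0,\qquad E_s(\psi_u\psi_s)\to I_0.\tag{3.5}$$

Fix a closed interval $U\subset K$, with $\theta_0$ in its interior, such that for $s,u\in U$ the quantity $E_s\psi_u^2$ is bounded and $E_s(\psi_u\psi_s)\ge I_0/2$. By (P2) and uniform integrability, $m(s,\cdot)$ is continuous on $U$. Fubini's theorem gives

$$m(s',u)-m(s,u)=\int_s^{s'}E_v(\psi_u\psi_v)\,dv=I_0(s'-s)\{1+o(1)\}.\tag{3.6}$$

Since $m(u,u)=0$, the function $m(s,u)$ has the sign of $s-u$ on $U\times U$, and

$$m(s,u)=I_0(s-u)\{1+o(1)\}.\tag{3.7}$$

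Also $D(s,t)=-\int_s^tm(s,u)\,du=O\{(s-t)^2\}$ on $U\times U$. By Theorem 3.1, every local sequence therefore satisfies

$$\hat\theta_n-\theta_0=O_P(a_n+\Delta_n).\tag{3.8}$$

For a local sequence, put $\bar m(v)=\sum w_im(s_i,v)$ and $\xi_n=\sum w_i\psi_{s_i}(Y_i)$. For $u,u'\in U$,

$$L(u')-L(u)=\int_u^{u'}\{\bar m(v)+\xi_n+\rho(v)\}\,dv,\tag{3.9}$$

where $\rho(v)=\sum w_i\{\psi_v(Y_i)-\psi_{s_i}(Y_i)-m(s_i,v)\}$. The summands are independent and centered, so (3.5) gives

$$E\rho(v)^2=o(a_n^2).\tag{3.10}$$

Next, $\xi_n$ has mean zero and variance $a_n^2I_0\{1+o(1)\}$. As $s\to\theta_0$, the law of $\psi_s$ under $P_s$ converges weakly together with its second moment, so the squares are uniformly integrable along any such sequence. For an admissible sequence, Lindeberg's condition therefore holds, and

$$\xi_n/a_n\Rightarrow N(0,I_0).\tag{3.11}$$

Finally we restate (B). For $s<s'$ in $U$, define

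$$e(u)=\frac{m(s',u)-m(s,u)}{s'-s},\qquad T(u)=s-\frac{m(s,u)}{e(u)}=s'-\frac{m(s',u)}{e(u)}.$$

By (3.6), $e>0$ and $e(u)=I_0+o(1)$. Clearly $T(s)=s$ and $T(s')=s'$. If $p=(1-\lambda)s+\lambda s'$, then

$$(1-\lambda)m(s,u)+\lambda m(s',u)=e(u)\{p-T(u)\}.\tag{3.12}$$

A direct calculation shows that the numerator in (B) equals $(s'-s)e(u)e(u')\{T(u')-T(u)\}$. Thus, given (A), condition (B) is equivalent to

$$T(u')-T(u)=(u'-u)\{1+o(1)\}\quad\text{for }u,u'\in[s,s'].\tag{3.13}$$

**(b) Sufficiency, and the expansions.** Assume (A) and (B). By (3.7), $T(u)-T(s')=(u-s')\{1+o(1)\}$ for $u>s'$, and similarly at $s$ for $u<s$. Increments of the same sign may be added, so (3.13) holds as soon as one of its two points lies in $[s,s']$.

Take a local sequence. On $U$, the continuous function $\bar m$ is positive to the left of all the $s_i$ and negative to their right. It therefore has a zero $t_n$ between $\min s_i$ and $\max s_i$.

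The law placing mass $w_i$ at $s_i$ is a finite mixture of the point mass at $t_n$ and of two-point laws, on pairs $s<t_n<s'$, under which $m(\cdot,t_n)$ has mean zero. To see this, take one atom from each side of $t_n$ and remove masses whose contributions to $\bar m(t_n)$ cancel and which exhaust at least one of the two atoms. Then repeat. (This is the decomposition used in the Skorokhod embedding.)

For each such two-point law, (3.12) gives $p=T(t_n)$. The mean of $m(\cdot,u)$ under that law is then

$$-e(u)\{T(u)-T(t_n)\}=-I_0(u-t_n)\{1+o(1)\}.$$

The same expression holds for the point mass, by (3.7). Averaging over the mixture gives

$$\bar m(u)=-I_0(u-t_n)\{1+o(1)\},\tag{3.14}$$

uniformly on $U_n=\{u:|u-\theta_0|\le(a_n+\Delta_n)^{1/2}\}$.

On $U$, the function $\sum w_iD(s_i,\cdot)$ has derivative $-\bar m$, so $t_n$ is its unique minimizer there. On $K\setminus U$ it is bounded away from zero, because $D\ge h^2$, whereas its value at $\theta_0$ tends to zero. Hence $t_n$ is the unique minimizer on $K$. Taking $u=\theta_0$ in (3.14) and using (3.7) proves (3.4).

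Now combine (3.9), (3.10) and (3.14), and apply (P3) to $\rho$ with $\varepsilon=a_n$. Uniformly on $U_n$,

$$L(u)-L(t_n)=\xi_n(u-t_n)-\tfrac12I_0(u-t_n)^2+o_P(1)\max(|u-t_n|,a_n)^2.$$

Put $V_n=(\hat\theta_n-t_n)/a_n$ and $Z_n=\xi_n/(I_0a_n)=O_P(1)$. By (3.8), both $\hat\theta_n$ and $t_n+a_nZ_n$ lie in $U_n$ with probability tending to one. The inequality $L(\hat\theta_n)\ge L(t_n+a_nZ_n)$ then reads

$$(V_n-Z_n)^2\le o_P(1)(1+V_n^2+Z_n^2).$$

Hence $V_n-Z_n=o_P(1)$, which is (3.3). Together with (3.11), this proves (ii).

**(c) A scheme that isolates the score.** This part uses regularity only. Fix $s\in J$, an interior point $t$ of $K$, and an integer $N\ge1$. Take $M$ responses $Y_j'\sim P_t$ and $N$ responses $Y_i\sim P_s$, with weights proportional to $1$ and $(M/N)^{1/2}$ respectively. We show that, as $M\to\infty$,

$$I(t)M^{1/2}(\hat\theta-t)\Rightarrow I(t)^{1/2}\zeta+N^{-1/2}\sum_{i=1}^N\psi_t(Y_i),\tag{3.15}$$

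where $\zeta$ is standard normal and independent of the $Y_i$.

Write $u=t+vM^{-1/2}$. Then $\hat v=M^{1/2}(\hat\theta-t)$ maximizes $\ell_1+\ell_2$, where

$$\ell_1(v)=\sum_j\{g(Y_j'\mid u)-g(Y_j'\mid t)\},\qquad \ell_2(v)=(M/N)^{1/2}\sum_i\{g(Y_i\mid u)-g(Y_i\mid t)\}.$$

Almost surely, each $g(Y_i\mid\cdot)$ is continuous on $K$ and differentiable at $t$. Hence $|\ell_2(v)|\le C|v|$ for a finite random variable $C$ that does not depend on $M$. Moreover, $\ell_2(v)\to vN^{-1/2}\sum\psi_t(Y_i)$ uniformly on bounded sets.

Apply (3.2) to the $Y_j'$ with equal weights, for which $\Gamma=0$. With (P3), this gives for each $B>0$

$$\ell_1(v)\le-\kappa v^2/2+S\max(|v|,B)^2,\qquad ES^2\le16I^*/B^2.$$

Thus $|\hat v|<B$ whenever $S<\kappa/4$ and $C<\kappa B/4$. It follows that $\hat v=O_P(1)$.

The expansion of $\ell_1$ is classical, and we include its short proof. Put $d_z=(\psi_zr_z-\psi_tr_t)/r_t$, so that $E_td_z^2\to0$ as $z\to t$ by (R2). Then

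$$Q_j(v):=\frac{r_u(Y_j')}{r_t(Y_j')}-1=\frac{v\,\psi_t(Y_j')}{2M^{1/2}}+R_j(v),\qquad R_j(v)=\frac12\int_t^ud_z(Y_j')\,dz.$$

Bounding the integrals over $|z-t|\le BM^{-1/2}$ gives

$$E\sup_{|v|\le B}R_j(v)^2=o(M^{-1}),\qquad E\sup_{|v|\le B}\Big|\sum_j\{R_j(v)-ER_j(v)\}\Big|=o(1).$$

Also $2ER_j(v)=-h^2(t,u)$. So, uniformly in $|v|\le B$, we have $\max_j|Q_j|=o_P(1)$ and

$$\sum_jQ_j^2=\frac{I(t)v^2}4+o_P(1),\qquad 2\sum_jQ_j=vM^{-1/2}\sum_j\psi_t(Y_j')-\frac{I(t)v^2}4+o_P(1).$$

Since $\ell_1=2\sum\log(1+Q_j)$, it follows that

$$\ell_1(v)+\ell_2(v)=v\Big\{M^{-1/2}\sum_j\psi_t(Y_j')+N^{-1/2}\sum_i\psi_t(Y_i)\Big\}-\frac{I(t)v^2}2+o_P(1)$$

uniformly on bounded sets. As $\hat v=O_P(1)$, the expression in braces differs from $I(t)\hat v$ by $o_P(1)$. This proves (3.15).

**(d) Necessity of (A).** Assume (ii), and let $s_k,u_k\to\theta_0$. Let $\chi_k$ be the characteristic function of $\psi_{u_k}$ under $P_{s_k}$, and let $\tau_k\in[0,\infty]$ be its variance. If $\eta,\eta'$ are independent with this law, then as $N\to\infty$

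$$N\{1-|\chi_k(N^{-1/2})|^2\}=N\,E\left[1-\cos\{(\eta-\eta')N^{-1/2}\}\right]\to\tau_k.$$

This follows from dominated convergence if $\tau_k<\infty$ and from Fatou's lemma otherwise. Thus $|\chi_k(N^{-1/2})|^N\to\exp(-\tau_k/2)$.

Use the scheme of (c) with $s=s_k$ and $t=u_k$. By (3.15), we can choose first $N_k\ge k$ and then $M_k\ge kN_k$ so that

$$\left|E\exp\{\mathrm i\,I(u_k)M_k^{1/2}\hat\theta_k\}\right|=\exp\{-(I_0+\tau_k)/2\}+o(1).\tag{3.16}$$

For these schemes $M_ka_k^2\to2$ and $\max_i w_i/a_k=(2N_k)^{-1/2}$, so the sequence is admissible. By (ii), $I(u_k)M_k^{1/2}(\hat\theta_k-c_k)\Rightarrow N(0,2I_0)$. The left side of (3.16) therefore tends to $\exp(-I_0)$, and so $\tau_k\to I_0$.

By (P2), the laws of $\psi_{u_k}$ under $P_{s_k}$ converge weakly to a law with mean zero. Tightness and bounded variances imply bounded means, and hence bounded second moments. By uniform integrability the means tend to zero. Thus $E_{s_k}\psi_{u_k}^2\to I_0$, which is (A).

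**(e) Necessity of (B).** Assume (ii). By (d), part (a) is available. For $s<s'$ interior to $U$ and $p\in[s,s']$, let $u(p)$ be a maximizer over $U$ of

$$F_p(u)=\int_s^ue(v)\{p-T(v)\}\,dv.$$

By (3.12), the integrand is continuous, positive for $v<s$ and negative for $v>s'$. Hence $u(p)\in[s,s']$ and $T\{u(p)\}=p$. Since $m(s,v)$ has the sign of $s-v$, we also have $u(s)=s$ and $u(s')=s'$. We claim that

$$\frac{u(p')-u(p)}{p'-p}\to1\quad\text{as }s\le p<p'\le s'\text{ all tend to }\theta_0.\tag{3.17}$$

Given (3.17), for $s,s'$ near $\theta_0$ the function $u(\cdot)$ is Lipschitz and strictly increasing. It is therefore a bijection of $[s,s']$ with inverse $T$. Then (3.13), and hence (B), follows from (3.17).

To prove the claim, take any sequence of such quadruples, and suppress its index. Write $p=(1-\lambda)s+\lambda s'$ and let

$$N=\left\lceil\{(1-\lambda)^2+\lambda^2\}/(p'-p)^2\right\rceil.$$

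Place $N$ responses at $s$, each with weight $(1-\lambda)/N$, and $N$ responses at $s'$, each with weight $\lambda/N$. These schemes are admissible, $a/(p'-p)\to1$, and $\bar m=F_p'$ by (3.12). With $c$ the centering in (ii), both

$$V=(\hat\theta-c)/a\quad\text{and}\quad Z=\xi/(I_0a)$$

converge weakly to $N(0,1/I_0)$, by (ii) and (3.11). Also $c\to\theta_0$, by (3.8). So there is a deterministic interval shrinking to $\theta_0$ that contains $s$, $s'$, $c$ and, with probability tending to one, $\hat\theta$.

Let $q$ stand for either $p$ or $p'$. Then $(q-p)/a\to z$, where $z=0$ or $z=1$ respectively. Put $y=\{u(q)-c\}/a$, which is nonrandom. We have $L(\hat\theta)\ge L\{u(q)\}$ and $F_q(\hat\theta)\le F_q\{u(q)\}$. Subtracting and using (3.9) gives

$$0\le\int_{u(q)}^{\hat\theta}\{\xi-(q-p)e(v)+\rho(v)\}\,dv.$$

By (3.10), the integral of $\rho$ from $u(q)$ to $c$ is $o_P(a^2)|y|$. By (P3) and tightness of $V$, its integral from $c$ to $\hat\theta$ is $o_P(a^2)$. Since $|y|\le|V-y|+O_P(1)$, division by $I_0a^2$ yields

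$$(V-y)(Z-z)\ge-o_P(1)(1+|V-y|).$$

Consequently, for every $\varepsilon>0$,

$$\Pr(V>y+\varepsilon)\le\Pr(Z\ge z-\varepsilon)+o(1),\qquad \Pr(V<y-\varepsilon)\le\Pr(Z\le z+\varepsilon)+o(1).$$

The distribution functions of $V$ and $Z$ converge uniformly to the same continuous, strictly increasing limit. Hence $z-2\varepsilon\le\liminf y\le\limsup y\le z+2\varepsilon$, and so $y\to z$. We have shown that $\{u(p)-c\}/a\to0$ and $\{u(p')-c\}/a\to1$. This proves (3.17). □

The schemes used in (d) and (e) need no special choice of regression function or design. For random regressors, call weights $W_{n,i}=W_{n,i}(x;X_1,\dots,X_n)$ *admissible* if they are nonnegative, sum to one, and each of

$$\sum_iW_{n,i}^2,\qquad \max_{i:\,W_{n,i}>0}|X_i-x|,\qquad \max_iW_{n,i}\Big/\Big(\sum_iW_{n,i}^2\Big)^{1/2}$$

tends to zero in probability.

**Theorem 3.3.** *Suppose that the model is regular and that $\theta$ is continuous on a ball about $x\in\mathbb R^d$. If (A) and (B) hold, then:*

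(∗) *for all admissible weights there are $c_n=c_n(X_1,\dots,X_n)$ such that the conditional law of $(\hat\theta_n-c_n)/\sigma_n$, given the regressors, converges in probability to the standard normal law.*

*Conversely, suppose that the $X_i$ are i.i.d. with support containing that ball, and that $\theta$ takes values both above and below $\theta(x)$ in every neighborhood of $x$. Then (∗) implies (A) and (B).*

**Proof.** Every subsequence has a further subsequence along which the schemes $\{W_{n,i},\theta(X_i)\}$ are almost surely admissible. Theorem 3.2 then gives (∗), with $c_n=t_n$.

For the converse, take an admissible sequence of schemes $(w_{k,i},s_{k,i})$ with positive weights. The function $\theta$ maps each small ball about $x$ onto an interval with $\theta_0$ in its interior. For large $k$ we can therefore choose points $x_{k,i}$ with $\theta(x_{k,i})=s_{k,i}$ and $\max_i|x_{k,i}-x|\to0$. By (P1), there is an $\eta_k\in(0,1/k)$ such that moving each $x_{k,i}$ by at most $\eta_k$ changes the joint law of the corresponding responses by at most $1/k$ in total variation.

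Choose $n_k$ increasing so fast that, for $n\ge n_k$, with probability at least $1-1/k$ the points $x_{k,i}$ can be matched to distinct regressors within distance $\eta_k$. For $n_k\le n<n_{k+1}$, give the weights $w_{k,i}$ to the lexicographically first such matching. Use equal weights if there is no matching. These weights are admissible.

By (∗), for $n=n_k$ we can select values of the regressors at which the matching succeeds and the conditional law is within $o(1)$ of the standard normal law. The total variation bound transfers this approximation to the $k$th given scheme. Hence (ii) of Theorem 3.2 holds. □

### 3.2. Particular models and the earlier conditions

Given (A), a convenient sufficient condition for (B) is

$$m(s,u')-m(s,u)=-I_0(u'-u)\{1+o(1)\}\quad\text{as }s,u,u'\to\theta_0.\tag{3.18}$$

Indeed, the numerator in (B) is

$$m(s,u)\{m(s',u')-m(s',u)\}-m(s',u)\{m(s,u')-m(s,u)\}.$$

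By (3.7) and (3.18), the two terms contribute $I_0^2(u'-u)(u-s)\{1+o(1)\}$ and $I_0^2(u'-u)(s'-u)\{1+o(1)\}$, and both are nonnegative.

**Location models.** Let $f(y\mid t)=f_0(y-t)$, where $f_0$ is positive and locally absolutely continuous with finite Fisher information. The model is regular because translation is continuous in $L^2$. Since $m(s,u)$ depends only on $s-u$, relation (3.6) implies (3.18). Thus *the normal limit in Theorem 3.2 holds for all admissible sequences if and only if*

$$\int\{f_0'(y)/f_0(y)\}^2f_0(y-v)\,dy\to I_0\quad\text{as }v\to0.\tag{3.19}$$

By dominated convergence, (3.19) holds for $f_0(y)\propto\exp(-|y|^\alpha)$ whenever $\alpha>1/2$, that is, whenever the information is finite. For $\alpha<1$ the log-likelihood is neither concave nor Lipschitz, and it has a cusp at every observation. The i.i.d. version of this example goes back to Daniels (1961).

Condition (3.19) can fail for a positive analytic density. Take $f_0(y)\propto e^{-y^2}(\sin^2y+e^{-y^4})$. The information is finite, since $f_0'^2/f_0$ is at most a polynomial times $e^{-y^2}$. Put $\varepsilon_k=\exp\{-(k\pi)^4/2\}$. On $[k\pi+\varepsilon_k,k\pi+2\varepsilon_k]$ the score is of exact order $1/\varepsilon_k$. For $0<|v|<1$ and large $k$, this interval contributes at least a constant multiple of $\varepsilon_k^{-1}\exp\{-(k\pi+2)^2\}$ to (3.19), so the integral is infinite. The ordinary maximum likelihood estimate is nevertheless asymptotically normal with the Fisher variance in this model, by part (c) of the proof with $\ell_2$ omitted.

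**Condition (B) does not follow from (A).** Let $Y$ be bivariate normal with mean $(t,|t|^{3/2})$ and identity covariance, and let $\theta_0=0$. The model is regular, and

$$m(s,u)=s-u+\tfrac32\operatorname{sgn}(u)|u|^{1/2}(|s|^{3/2}-|u|^{3/2}),\qquad E_s\psi_u^2=1+\tfrac94|u|+m(s,u)^2.$$

Thus (A) holds with $I_0=1$. At $(s,u,u',s')=(-\delta,0,\delta^3,\delta)$, however, the ratio in (B) tends to $-1/2$ as $\delta\downarrow0$.

**The conditions of Chaudhuri and Dewanji.** These authors assume, for each $t$, that $|g''(y\mid u)|\le K_1(y\mid t)$ and $|g'''(y\mid u)|\le K_2(y\mid t)$ for $u$ near $t$, with $E_tK_1^2$ and $E_tK_2$ finite. They also assume that $I(t)=-E_tg''(Y\mid t)$ is positive and continuous.

Suppose that one neighborhood of $\theta_0$ serves for all $t$ near $\theta_0$, and that the two expectations are bounded there. Then

$$E_s(\psi_u-\psi_s)^2=O\{(u-s)^2\},\qquad \partial m(s,u)/\partial u=-I(s)+O(|u-s|).$$

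So (A) and (3.18) hold. For a sufficiently short $K$, our theorems then give a consistent root and its limit law, without the additional moment assumption on the score.

Some uniformity is indispensable, as the following model shows. Let $J=(-2,2)$, $K=[-1,1]$ and $\theta_0=0$. Take smooth functions $\beta$ and $\gamma$ with values in $[0,1]$. Let $\beta$ be supported in $[-1,1]$ with $\beta(0)=1$. Let $\gamma$ be nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For integers $k\ge3$, put

$$b_k(t)=k(8-t)\gamma(kt),\qquad b_{-k}(t)=k(4-t)\left[1-\beta\{k^3(t+1/k)\}\right].$$

The sample space consists of the integers $j$ with $|j|\ge3$ and two further points $+$ and $-$, with

$$f(j\mid t)=\exp\{-|j|-e^{b_j(t)}\},\qquad f(\pm\mid t)=\Big\{1-\sum_jf(j\mid t)\Big\}\frac{3\pm t}6.$$

The first three derivatives of $b_j$ are bounded by a polynomial in $|j|$, and $z^le^{-z}$ is bounded on $z\ge0$ for each $l$. Hence the first three derivatives of $f(j\mid t)$, and $f(j\mid t)|\psi_t(j)|^l$ for each $l$, are bounded by a polynomial times $e^{-|j|}$. It follows that the information identities hold, that $I$ is continuous, and that all moments of the score are bounded. The ratio $f(+\mid t)/f(-\mid t)$ shows that $I>0$ and that the model is identifiable. In particular, the model is regular.

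The envelope conditions also hold at each $t$. Both $|g''(j\mid\cdot)|$ and $|g'''(j\mid\cdot)|$ are bounded by $e^{C|j|}$ for some constant $C$. The intervals $|t+1/k|\le k^{-3}$ are disjoint, so for fixed $t$ we have $f(-k\mid t)\le\exp(-e^{2k})$ for all but at most one $k$. The same bound holds for $f(k\mid t)$ if $t\le0$. If $t>0$, then $b_k$ vanishes on $(t/2,2)$ for all large $k$.

Now place $N_k$ responses at each of $1/k$ and $-1/k$, with equal weights. Since $f(k\mid1/k)=f(-k\mid-1/k)=e^{-k-1}$, we can take $N_k\ge k$ so large that the outcomes $k$ and $-k$ both have relative frequency at least $e^{-k-3}$, with probability tending to one. The contributions to $L'(t)$ on $[-1,1]$ are then as follows.

- Every positive outcome $j$ has a nonnegative score, because $b_j$ is nonincreasing.
- The outcomes $+$, $-$ and $-l$ with $l\ne k$ contribute $O_P(1)$ uniformly in $t$, because $f(-l\mid\pm1/k)\le\exp(-e^{2l})$.
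- On $[-1,0]$, the outcome $k$ contributes at least $e^{7k-3}$, while $|\psi_t(-k)|$ is at most a polynomial in $k$ times $e^{5k}$.
- On $[0,1]$, the outcome $-k$ contributes at least $e^{2k-3}$.

So, with probability tending to one, $L'$ is positive throughout $[-1,1]$, and no root is consistent. The construction in the proof of Theorem 3.3 realizes these schemes, up to a vanishing total variation error, with $\theta(z)=z$, $x=0$, i.i.d. uniform regressors on $[-1/2,1/2]$ and admissible weights.

Theorem 3.1 of Chaudhuri and Dewanji therefore fails when its envelope conditions are read pointwise in $t$. The same example shows that $D(s_i,t)$ in (3.1) cannot be replaced by a constant multiple of $(s_i-t)^2$.
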